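\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exchange Argument for Local Popularity Based Collaborative Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple recommendation system offers each user the item that is most popular among similar users. Barman and Dabeer studied this rule for a block constant rating matrix observed with noise and erasures. They showed that its bit error rate (BER) vanishes for large clusters, and gave an explicit lower bound for small clusters. We give a short, self-contained proof of their theorem. Exchanging the vote counts of a liked item and a disliked item gives an exact identity for the probability of error, and both parts of the theorem follow from it. The proof needs no normal approximation and no analysis of the negative ratings of the recommended item.
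\end{abstract}

\section{Introduction}

A collaborative filter uses the ratings of many users to choose an item for one of them. In the model of Aditya, Dabeer and Dey \cite{ADD}, the true ratings are constant on unknown $k\times k$ blocks of an $n\times n$ matrix, and only a noisy sample of the entries is seen. For this model, Barman and Dabeer \cite{BD1} analyzed a filter based on ``local popularity''. When a fraction $c/n^\alpha$ of the entries is seen, with $\alpha<1/2$, their main theorem locates a transition in the BER at $k=n^{\alpha+o(1)}$.

The proof in \cite{BD1} examines the contents of the winning column. For large clusters, it bounds the number of 1's in that column from below, bounds the number of 0's from above given the number of 1's, and applies Bayes' rule. This takes matched tail estimates over several ranges of $k$, and a moderate deviations theorem for binomials with a varying parameter. The extended version \cite{BD2} also proceeds through the excess of 1's over 0's in the winning column. We know of no other proof.

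In this paper, we compare the winner with one \emph{fixed} disliked item instead. An exact identity (Lemma \ref{lem:swap}) expresses the probability of error through the winner's lead over that item. This has three advantages.
\begin{itemize}
\item The 0's are never counted. Hence \cite[Lemma 4]{BD1}, the longest step of the original proof, has no counterpart here.
\item The votes of a fixed item are plain binomial, so Chebyshev's inequality replaces the moderate deviations theorem.
\item The true ratings stay fixed. The Bayes step in \cite{BD1,BD2} takes the selection of a column to be independent of its true rating given its observed entries, although competing columns of the same cluster share that rating. No such step is needed here.
\end{itemize}

Our treatment of the neighbor search follows \cite{BD1}, with the details supplied. The two elementary estimates for the largest vote count, \eqref{eq:point} and \eqref{eq:union} below, correspond to \cite[Lemmas 3(1) and 5]{BD1}. Picking the largest of several binomial counts is a classical selection problem \cite{SH}, and the exchange is a change of measure of a kind familiar in that area. In particular, odds raised to the power of a lead occur in the bounds of Levin and Robbins \cite{LR} for sequential selection. Our contribution is to use this device to reduce the theorem to those elementary estimates.

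Section \ref{sec:setup} recalls the model and the algorithm, and Section \ref{sec:main} states the theorem. Section \ref{sec:proof} derives it from four lemmas, which are proved in Section \ref{sec:lemmas}. We conclude in Section \ref{sec:con}.

\section{Basic Setup}
\label{sec:setup}

\subsection{The Model}

Let $n=rk$. The rows (users) of an $n\times n$ matrix $\mathbf X$ are split into unknown sets $A_1,\dots,A_r$, and its columns (items) into unknown sets $B_1,\dots,B_r$, all of size $k$. On $A_i\times B_j$ every entry equals $\xi_{ij}$, and the $\xi_{ij}$ are independent fair bits. To form the observation $\mathbf Y$, each entry is flipped with probability $p$ and then replaced by the erasure symbol $*$ with probability $\epsilon$. All flips and erasures are independent of each other and of $\mathbf X$.

\subsection{A Local Popularity Algorithm}

The recommendation is for user 1, and the labels are chosen so that $1\in A_1$. The similarity $s_{1i}$ is the number of columns $j$ with $\mathbf Y(1,j)=\mathbf Y(i,j)\ne *$. Call column $j$ a \emph{candidate} if $\mathbf Y(1,j)=*$. The algorithm of \cite{BD1} is as follows.

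\medskip
\noindent
\fbox{\parbox{0.95\columnwidth}{
\texttt{local\_algo}($T$):
\begin{enumerate}
\item Keep the $T$ rows $i\in\{1,\dots,n\}$ with the largest $s_{1i}$.
\item Output a candidate $j_0$ with the most 1's in the kept rows, chosen uniformly in case of a tie.
\end{enumerate}
}}
\medskip

\noindent
We take $T=k$ and write $P_e:=\Pr[\mathbf X(1,j_0)=0]$ for the BER. Ties in Step 1, and the output when there is no candidate, may be handled in any way.

\section{Main Result}
\label{sec:main}

\begin{theorem}[Barman and Dabeer \cite{BD1}]
\label{thm:main}
Fix $\alpha,p\in[0,1/2)$ and $c>0$. Let $\epsilon=1-c/n^\alpha$, and let $r\to\infty$ as $n\to\infty$.
\begin{itemize}
\item (\textbf{Large cluster size}) If $k\ge n^{\alpha-\gamma_n}$ with $0\le\gamma_n\to0$, then $P_e\to0$. For $\alpha=0$, the hypothesis is read as $k\to\infty$.
\item (\textbf{Small cluster size}) If $k\le n^{\alpha-\gamma}$ for a constant $\gamma>0$, and $m:=\lfloor1/\gamma\rfloor$, then
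$$\liminf_{n\to\infty}P_e\ge\frac{p^m}{p^m+(1-p)^m}.$$
\end{itemize}
\end{theorem}

The endpoint $\alpha=0$ needs two comments. First, we must then have $c<1$, so that there are erased entries to recommend. Second, every $k$ satisfies $k\ge n^{-\gamma_n}$. The condition $k\to\infty$ is left out in \cite{BD1}, but it is stated in \cite[Theorem 1]{BD2}, and the claim is false without it. Remark \ref{rem:zero} settles all other sequences $k$ at this endpoint. Thus we prove the statement of \cite{BD1} in every case in which it is true.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\noindent{\bf Notation:}
We write $B(\ell,a)$ for the binomial distribution, and ``w.h.p.'' for ``with probability tending to 1''. Throughout, $n$ is large and $0^0=1$. Put $q:=1-\epsilon$. A true 1 is observed as a 1 with probability $a_1:=q(1-p)$, and a true 0 is observed as a 1 with probability $a_0:=qp$. Define
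$$\rho:=\frac{a_0}{a_1}=\frac{p}{1-p},\qquad
\theta:=\frac{a_0/(1-a_0)}{a_1/(1-a_1)}.$$
Then $0\le\theta\le\rho<1$, and $\theta\to\rho$ if $\alpha>0$.

\medskip
\noindent{\bf Analysis of Step 1 of the algorithm:}
This step is handled by the Chernoff bound.

\begin{lemma}[{\bf The right neighbors}]
\label{lem:rows}
W.h.p.\ the rows kept in Step 1 are exactly those of $A_1$.
\end{lemma}

Running Step 2 on the rows of $A_1$, whatever Step 1 returns, therefore changes $P_e$ by $o(1)$. We analyze this modified rule from now on. In particular, we do not condition on the success of Step 1.

\medskip
\noindent{\bf Analysis of Step 2 of the algorithm:}
Call a candidate $j$ \emph{good} if $\mathbf X(1,j)=1$ and \emph{bad} otherwise. Let $g$ and $b$ be the numbers of good and bad candidates. Each has mean $\epsilon n/2$ and is a sum of $r$ independent terms in $[0,k]$, one for each column cluster. So each has variance at most $rk^2=n^2/r$, and by Chebyshev's inequality, w.h.p.
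\begin{equation}
\label{eq:balance}
|g-\epsilon n/2|\le nr^{-1/4},\qquad |b-\epsilon n/2|\le nr^{-1/4}.
\end{equation}
Since $\epsilon$ is bounded away from 0, these inequalities imply $g=\Theta(n)$ and $b/g\to1$.

For each $n$, fix any realization of $\mathbf X$ and of the first row of $\mathbf Y$ that satisfies \eqref{eq:balance}. All probabilities concerning Step 2 are now conditional on it, and $P$ denotes the conditional probability of error. It suffices to prove the theorem with $P$ in place of $P_e$. Indeed, we may choose the least favorable realization for each $n$, so the bounds hold uniformly and survive averaging.

Let $N_j$ be the number of \emph{votes} for candidate $j$, that is, its number of 1's in the rows of $A_1\setminus\{1\}$. The $N_j$ are independent, with law $B(k-1,a_1)$ for good $j$ and $B(k-1,a_0)$ for bad $j$. Let $M:=\max_jN_j$, let $J$ be the recommended candidate, and fix one bad candidate $v$. Both parts of the theorem come from the following identity.

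\begin{lemma}[{\bf Exchange identity}]
\label{lem:swap}
We have
\begin{equation}
\label{eq:swap}
P=\frac bg\;\mathbb E\big[\theta^{M-N_v}\,\mathbf 1_{\{J\text{ is good}\}}\big].
\end{equation}
\end{lemma}

\noindent{\bf Large cluster size:}
Here the exponent in \eqref{eq:swap} diverges.

\begin{lemma}[{\bf A growing lead}]
\label{lem:large}
For large clusters, $M-N_v\to\infty$ in probability.
\end{lemma}

Since $M\ge N_v$ and $\theta\le\rho<1$, Lemmas \ref{lem:swap} and \ref{lem:large} give
$$P\le\frac bg\,\mathbb E\big[\rho^{M-N_v}\big]\to0,$$
which is the first assertion.

\medskip
\noindent{\bf Small cluster size:}
Here the exponent stays bounded.

\begin{lemma}[{\bf Few votes}]
\label{lem:small}
For small clusters, $M\le m$ w.h.p.
\end{lemma}

The inequality $1\le k\le n^{\alpha-\gamma}$ forces $\alpha>0$, so $\theta\to\rho$. Hence
\begin{align*}
P&\overset{(a)}{\ge}\frac bg\,\theta^m\big(1-P-\Pr[M>m]\big)\\
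&\overset{(b)}{=}\rho^m(1-P)+o(1),
\end{align*}
where (a) restricts the expectation in \eqref{eq:swap} to the event $M\le m$, and (b) uses Lemma \ref{lem:small} and $b/g\to1$. Rearranging,
$$\liminf_{n\to\infty}P\ge\frac{\rho^m}{1+\rho^m}=\frac{p^m}{p^m+(1-p)^m},$$
which is the second assertion. \hfill$\square$

\section{Proofs of lemmas}
\label{sec:lemmas}

We use the Chernoff bound in the following form \cite[Theorems 2.1 and 2.8]{JLR}. If $S$ is a sum of independent indicators, $\mathbb ES\le\mu$ and $0<\delta\le1$, then
\begin{equation}
\label{eq:chernoff}
\Pr\big[|S-\mathbb ES|\ge\delta\mu\big]\le2e^{-\delta^2\mu/3}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:rows}}

In $\mathbf X$, each other row cluster differs from $A_1$ on $B(r,1/2)$ column clusters. By \eqref{eq:chernoff} and a union bound over the row clusters, with probability at least $1-2re^{-r/48}=1-o(1)$, every row outside $A_1$ differs from row 1 in at least $n/4$ places. Fix such an $\mathbf X$, and put
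$$\beta:=p^2+(1-p)^2,\quad\delta:=(1-2p)^2/8,\quad\mu:=nq^2.$$
For $i\ne1$, the columns contribute to $s_{1i}$ independently. A column contributes with probability $q^2\beta$ if rows 1 and $i$ of $\mathbf X$ agree there, and with probability $2q^2p(1-p)=q^2(\beta-8\delta)$ otherwise. So $s_{1i}$ has mean $\beta\mu$ for $i\in A_1\setminus\{1\}$, and mean at most $(\beta-2\delta)\mu$ for $i\notin A_1$. Also, $s_{11}\sim B(n,q)$ stochastically dominates $B(n,q^2\beta)$.

By \eqref{eq:chernoff}, all similarities in $A_1$ exceed $(\beta-\delta)\mu$ and all others fall below it, except with probability at most $2ne^{-\delta^2\mu/3}$. This tends to 0 because $\mu=c^2n^{1-2\alpha}$ and $\alpha<1/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:swap}}

For a vector $x$ of vote counts, let $w(x)$ be its probability, and let $\pi_j(x)$ be the probability that Step 2 picks $j$ on seeing $x$. Fix a good candidate $u$, and let $x'$ be $x$ with coordinates $u$ and $v$ exchanged. As ties are broken uniformly, $\pi_v(x')=\pi_u(x)$.

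The law $B(k-1,a)$ gives the value $t$ probability
$$\binom{k-1}{t}(1-a)^{k-1}\Big(\frac a{1-a}\Big)^t,$$
so $w(x')=\theta^{x_u-x_v}w(x)$ whenever $x_u\ge x_v$. If $\pi_u(x)>0$, then $x_u=\max_jx_j$, so this relation applies. Since $x\mapsto x'$ is a bijection,
\begin{align*}
\Pr[J=v]&=\sum_xw(x')\,\pi_v(x')\\
&=\sum_{x:\,\pi_u(x)>0}\theta^{x_u-x_v}w(x)\,\pi_u(x)\\
&=\mathbb E\big[\theta^{M-N_v}\mathbf 1_{\{J=u\}}\big].
\end{align*}
By symmetry among the bad candidates, the left side is $P/b$. Summing over the $g$ choices of $u$ gives \eqref{eq:swap}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:large}}

Let $u$ be a good candidate and $\lambda:=\mathbb EN_u=(k-1)a_1$, so that $\mathbb EN_v=\rho\lambda$. The hypothesis gives $k\to\infty$ and $\lambda\ge kq/4\ge n^{-o(1)}$. Every subsequence has a further subsequence along which $\lambda$ tends to infinity or stays bounded, so it is enough to treat these two cases.

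1) Suppose $\lambda\to\infty$. We have $M-N_v\ge N_u-N_v$. The right side has mean $(1-\rho)\lambda$ and variance at most $2\lambda$, so it tends to infinity in probability by Chebyshev's inequality.

2) Suppose $\lambda$ is bounded. Then $N_v$ is bounded in probability by Markov's inequality, and we need only show that $M\ge d$ w.h.p.\ for each fixed integer $d\ge1$. For large $n$ we have $k-1\ge d$ and $a_1=\lambda/(k-1)\le1/2$. Using $\binom\ell d\ge(\ell/d)^d$ and $1-a_1\ge e^{-2a_1}$, we get
\begin{equation}
\label{eq:point}
\Pr[N_u=d]\ge(\lambda/d)^de^{-2\lambda}.
\end{equation}
The right side is $n^{-o(1)}$ and $g=\Theta(n)$. By independence,
$$\Pr[M<d]\le\exp\big(-g\Pr[N_u=d]\big)\to0,$$
as required. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:small}}

If $M>m$, some candidate has $m+1$ unerased entries in the rows of $A_1\setminus\{1\}$. A union bound gives
\begin{equation}
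\label{eq:union}
\Pr[M>m]\le n(kq)^{m+1}.
\end{equation}
The right side is at most $c^{m+1}n^{1-\gamma(m+1)}$, which tends to 0 because $m+1>1/\gamma$. \hfill$\square$

\medskip
The proof of Theorem \ref{thm:main} is now complete. We record two further consequences of \eqref{eq:swap}.

\begin{remark}[Bounded clusters at $\alpha=0$]
\label{rem:zero}
Let $\alpha=0$, so that $\theta$ is constant. If $k\not\to\infty$, then $k$ is constant along a subsequence. As $M-N_v\le k-1$, \eqref{eq:swap} gives $P\ge(b/g)\theta^{k-1}(1-P)$. Thus the BER stays away from 0 along that subsequence if $p>0$ or $k=1$. If instead $p=0$ and $k\ge2$, bad candidates get no votes, and $P\le\Pr[M=0]\le(1-c)^g\to0$. Hence, for $\alpha=0$, we have $P_e\to0$ exactly when $k\to\infty$, or when $p=0$ and eventually $k\ge2$.
\end{remark}

\begin{remark}[The lower bound is attained]
Let $k=n^{\alpha-\gamma+o(1)}$, where $0<\gamma<\alpha$ and $1/\gamma$ is not an integer. Then $kq$ and $\lambda$ are $n^{-\gamma+o(1)}$, and $m\gamma<1<(m+1)\gamma$. So \eqref{eq:point} with $d=m$, together with \eqref{eq:union}, shows that $M=m$ w.h.p. Also $N_v=0$ w.h.p., since $\lambda\to0$. Now \eqref{eq:swap} reads $P=\rho^m(1-P)+o(1)$, and therefore $P_e\to p^m/(p^m+(1-p)^m)$. This is the limit given in \cite[Theorem 2]{BD2}.
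\end{remark}

\section{Conclusion}
\label{sec:con}

Once the neighbors are found, the BER of the local popularity algorithm is governed by the lead of the winning item over one fixed disliked item. This lead diverges for large clusters, and is w.h.p.\ at most $\lfloor1/\gamma\rfloor$ for small ones. A single exchange of vote counts turns these two facts into the two parts of the theorem of Barman and Dabeer.

\end{document}
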